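# Lower Bounds on Interpretable Classifiers for PDDL Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a First-Order Temporal Logic formula must be in order to tell two plans apart. Lequen's learner searches formulas that are tree-shaped and have prefix $\forall^*\exists^*$. For infinitely many $n$, we give two Childsnack plans for $n$ children such that every formula of this kind separating them has $\Omega(n^{1/5})$ connectors. If either restriction is lifted, $O(\log n)$ connectors suffice. More generally, allow $a\ge1$ quantifier blocks and $k$ shared subformulas, with $d=a+k+1\le\ln n$. The least size is then between $\Omega(n^{1/(a+3k+3)})$ and $O(d\,n^{1/d})$. It is $\Theta(d\,n^{1/d})$ when the Strahler number of the tree-shaped parts is bounded by a sufficiently large constant. The lower bounds are unconditional, and still hold when *since* and all binary Boolean connectors are added to the language.

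## 1 Introduction

A logical description of a planning agent is useful when it is short. Lequen [7] learns such descriptions from positive and negative traces, in a prenex First-Order Temporal Logic (FTL). His algorithm enumerates formula shapes, called TL chains, and has a MaxSAT solver label each of them. Two restrictions keep this practical. The shapes are trees, whereas the learners for Linear Temporal Logic (LTL) that it builds on allow subformulas to be shared [13, 15]. In addition, universal quantifiers must precede existential ones. We ask how much these restrictions can cost, however well the search is implemented.

Several kinds of size lower bounds are known for temporal formulas. Those obtained through automata, such as [10], also bound the number of distinct subformulas, so they do not distinguish trees from directed acyclic graphs (DAGs). In the learning setting, lower bounds have been proved for fragments of LTL with few operators or without negation [2, 11].

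Closer to our question, Berkholz, Kuske and Schwarz [1] show that eliminating $\Leftrightarrow$ from modal logic has exponential cost. Pfau [14] studies this for further classes of Kripke structures and for CTL, and notes the resulting gap between modal DAGs and trees. These gaps concern trees that are denied the connector $\Leftrightarrow$. Grohe and Schweikardt [5] show that three-variable first-order formulas need size $\Omega(\sqrt n)$ to separate a linear order of size $n$ from a larger one. That example gives no gap for LTL, where a DAG also needs linear size to measure the length of a constant word. Finally, logarithmically many quantifiers separate any two strings when alternation is unrestricted [3].

In this paper, we show that Lequen's two restrictions together cause an exponential loss. It already occurs for two traces of one instance of his running example. We also determine how the loss decreases as the restrictions are relaxed. For topologies of bounded Strahler number our bounds match up to a constant factor: one shared subformula is worth exactly one quantifier alternation.

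Our agents visit two tables in an order taken from the Fibonacci word, in which every pattern recurs within a distance proportional to its length. On such a trace, an *until* either stops within a distance set by its *simpler* argument, or is constant away from the ends. To look much further, a formula needs two complex arguments. A DAG can use the same node for both, while a tree pays twice.

Section 2 fixes the notation, and Section 3 presents the traces and the results. Sections 4 and 5 prove the lower bounds, first without quantifiers and then with them. Section 6 constructs the matching classifiers.

## 2 Background

### 2.1 First-Order Temporal Logic

**Syntax and semantics.** We use the logic of [7]. A sentence consists of typed quantifiers followed by a quantifier-free formula. The latter is built from $\top$ and atoms over variables, using Boolean connectors, the modalities $\bigcirc,\lozenge,\square,\mathsf U$, and the past counterparts of $\bigcirc,\lozenge,\square$. There are no constant symbols.

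An *environment* assigns objects to variables. A *trace* is the sequence of states visited by a plan, and sentences are evaluated at its first state. The formula $\bigcirc\varphi$ is false at the last state. The formula $\varphi_1\mathsf U\varphi_2$ holds at position $i$ if $\varphi_2$ holds at some $j\ge i$ and $\varphi_1$ holds at $i,\dots,j-1$.

A *quantifier block* is a maximal run of quantifiers of the same kind. Our lower bounds also allow *since* (the mirror image of $\mathsf U$) and every binary Boolean connector. Our upper bounds use only $\neg,\wedge,\vee,\Rightarrow$ and future modalities.

**Definition 1 (Chain).** A *chain* represents a quantifier-free formula as a rooted DAG. Its leaves are atoms or $\top$, and its inner nodes are *connectors*. Its *size* $r$ is the number of connectors. A connector is *shared* if it has at least two incoming edges.

The TL chains used in [7] have no shared connector. We regard each unary connector as having a dummy leaf for its second child. The size of a sentence is the size of its chain.

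**Definition 2 (Pieces, Strahler number).** In a chain with $k$ shared connectors, redirect every edge that enters a shared connector or a leaf to a fresh leaf. The connectors then form $k+1$ trees, called *pieces*.

The *Strahler number* of a leaf is $0$. For an inner node, it is the larger of its children's numbers if they differ, and their common value plus one otherwise (see [4]). The Strahler number of a chain is the maximum over the roots of its pieces.

Hanging trees of Strahler number at most $\kappa$ along a path gives a tree of Strahler number at most $\kappa+1$.

### 2.2 The Fibonacci word

Let $\mu$ be the morphism $0\mapsto01$, $1\mapsto0$. A *Fibonacci factor* is a contiguous subword of some $\mu^j(0)$. No Fibonacci factor contains $11$. The lengths $F_j=|\mu^j(0)|=1,2,3,5,\dots$ satisfy $\gamma^j\le F_j\le\gamma^{j+1}$, where $\gamma$ is the golden ratio.

We use one external result. By Morse and Hedlund [12], if $F_j\le m<F_{j+1}$, then every Fibonacci factor of length $F_{j+2}+m-1$ contains all Fibonacci factors of length $m$. Since $F_{j+2}\le3F_j$, this gives:

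> **(R)** Every Fibonacci factor of length $m$ occurs in every Fibonacci factor of length $4m$.

We also use the classical central words (see [9]), defined by $P_0=\epsilon$ and $P_{j+1}=\mu(P_j)0$. Since $\mu(P_j01)=P_{j+1}10$ and $\mu(P_j10)=P_{j+1}01$, induction gives
$$\{\mu^j(01),\mu^j(10)\}=\{P_j01,\;P_j10\},\qquad |P_j|=F_{j+1}-2. \tag{1}$$
For $c\in\{0,1\}$, the last letter of $\mu^j(c)$ is $(c+j)\bmod2$.

## 3 The two-trace classification problem

### 3.1 Problem definition

**Childsnack traces.** Let $w\in\{0,1\}^n$. We consider an instance with four *fixed objects*: a tray, the kitchen, and tables $0$ and $1$. For each $i\le n$ there is also a *kit*, consisting of a child, a sandwich, a bread portion and a content portion. Child $i$ waits at table $w_i$ and has no allergy. Initially, the tray and the ingredients are in the kitchen, and no sandwich is prepared. The goal is to serve all children.

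Like the greedy agent GS of [7], our agent serves one child at a time. *Round* $i$ uses kit $i$ and has five steps:

1. make the sandwich, which consumes the bread and the content;
2. put the sandwich on the tray;
3. move the tray to table $w_i$;
4. serve the child;
5. move the tray back to the kitchen.

Let $T(w)=\langle s_0,\dots,s_{5n}\rangle$ be the resulting trace, including its static fluents and the goal fluents of [7]. Round $i$ produces the states $s_{5i-4},\dots,s_{5i}$. The fluent $\mathrm{at}(\text{tray},\text{table }w_i)$ holds in two of them, $s_{5i-2}$ and $s_{5i-1}$. We call $s_{5i-2}$ the *arrival state* of the round. The fluent $\mathrm{served}(\text{child }i)$ holds from $s_{5i-1}$ on.

Childsnack predicates have arity at most two, so splitting them into binary predicates changes nothing. None of them relates two kit objects. The lower bounds rely on the following property.

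> **(L)** The truth of a fluent in a state of round $i$ is determined by its predicate, the step number, the letter $w_i$, and the following data on each argument. For a fixed object, this is its identity. For an object of kit $j$, it is its type, the letter $w_j$, and whether $j<i$, $j=i$ or $j>i$. In $s_0$, it is determined by the predicate and these identities, types and letters $w_j$.

**The sample.** For $h\ge1$, let
$$w^+=\mu^h(0010),\qquad w^-=\mu^h(0100),\qquad n=|w^+|=|w^-|.$$
Both words are Fibonacci factors, since $0010$ and $0100$ occur in $\mu^4(0)=01001010$. Both begin and end with $\mu^h(0)$, and $3F_h\le n\le4F_h$.

By (1), the two words differ by an exchange of two adjacent letters. Sentences are invariant under renaming of objects. We may therefore view $T(w^+)$ and $T(w^-)$ as two solutions of the *same* instance that differ in the order of two consecutive rounds.

**Definition 3 (Classifier).** A *classifier* is a sentence that is true on $T(w^+)$ and false on $T(w^-)$.

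If the traces have scores $+1$ and $-1$, the classifiers are exactly the sentences of positive score in the learning problem of [7].

### 3.2 Size of classifiers

**Theorem 1.** *Let $a\ge1$, $k\ge0$ and $d=a+k+1$. Consider classifiers with at most $a$ quantifier blocks and at most $k$ shared connectors.*

1. *Each of them has size $r>n^{1/(a+3k+3)}/48$.*
2. *If $d\le\ln n$, each of them with Strahler number at most $\kappa$ has size $r>d\,n^{1/d}/(800\cdot6^\kappa)$.*
3. *One of them has size $O(d\,n^{1/d})$ and Strahler number $O(1)$, with absolute constants. Its first quantifier can be chosen to be of either kind.*

**Corollary 2.** *Every tree-shaped classifier with prefix $\forall^*\exists^*$ has size $\Omega(n^{1/5})$. Size $O(\log n)$ is achieved by a tree-shaped classifier with unrestricted prefix. It is also achieved by a classifier with prefix $\forall\exists$ and shared connectors.*

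Unfolding a chain of size $r$ gives a tree of size less than $2^r$, so the gap between chains and trees cannot be more than exponential.

Algorithm 1 of [7] calls the solver on every binary tree with $r$ connectors, and there are at least $2^{r-1}$ of these. On our sample, any run that returns a classifier therefore makes $2^{\Omega(n^{1/5})}$ calls.

The proof also gives a statement about plain LTL, where $w^+$ and $w^-$ are read as traces over one proposition.

**Corollary 3.** *The words $w^+$ and $w^-$ are separated by an LTL chain of size $O(\log n)$. Every tree-shaped formula separating them has size $\Omega(n^{1/3})$, even with since, the unary past modalities and all binary Boolean connectors.*

## 4 Topology-based lower bound

In this section, atoms are treated as propositions, and a letter is a set of atoms. We bound how far a chain can see in terms of its topology alone.

**Definition 4 (Weight).** A leaf has weight $1$. A connector whose children have weights $W_1$ and $W_2$ has weight
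$$\max(W_1,W_2)+6\min(W_1,W_2)=W_1+W_2+5\min(W_1,W_2).$$
The weight of a chain is the weight of its root.

**Proposition 4.** *Suppose that a chain has weight $W$, Strahler number at most $\kappa$, and pieces of sizes $r_0,\dots,r_k$. Then*
$$W\le\prod_i(r_i+1)^3\qquad\text{and}\qquad W\le\prod_i6^\kappa(r_i+1).$$

*Proof.* Consider first a tree of size $r$, which has $r+1$ leaves. Let the two subtrees of its root have $x$ and $y$ leaves. The first bound follows by induction, since $x^3+6y^3\le(x+y)^3$ for $x\ge y$.

For the second bound, name the subtrees so that the one with $y$ leaves has Strahler number at most $\kappa-1$. By induction,
$$W\le W_1+6W_2\le6^\kappa x+6\cdot6^{\kappa-1}y=6^\kappa(r+1).$$

The weight recurrence is monotone and homogeneous. Hence, if the leaves of a piece stand for nodes of weight at most $\omega$, both bounds are multiplied by $\omega$. Processing the pieces from the bottom up gives the products. ∎

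**Definition 5 (Recurrent set, similar words).** A set $\mathcal L$ of words is *recurrent* if it is closed under factors, and each of its words of length $m$ occurs in each of its words of length $4m+36$.

We write $v\approx_Rv'$ if $v=v'$, or if both words have length at least $2R$, the same first $R$ letters and the same last $R$ letters.

**Proposition 5.** *Let $\varphi$ be a chain of weight $W$, let $\mathcal L$ be recurrent, and let $v,v'\in\mathcal L$ satisfy $v\approx_{100W}v'$. For all words $u$ and $u'$, the formula $\varphi$ has the same value at the first positions of $uvu'$ and $uv'u'$.*

*Proof.* Assume $v\ne v'$ and put $B=50W$. In each of the two words, the *left zone* consists of the first $|u|+B$ positions, and the *right zone* of the last $B+|u'|$ positions. Left zones are aligned from the left, and right zones from the right.

The *depth* of a position of $v$ is the smaller of the numbers of positions of $v$ before it and after it. Its *$\rho$-window* is the factor of length $2\rho+1$ centred on it. The same definitions apply to $v'$. Truth values always refer to the full words.

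By induction, we give each node $\chi$ integers $0\le\rho\le\beta$ with three properties.

* **(A)** The values of $\chi$ in the two words agree on the left zones and on the right zones.
* **(B)** Any two positions of depth at least $\beta$ with equal $\rho$-windows give $\chi$ the same value, whether or not they lie in the same word.
* **(C)** The potential $\Phi=\beta+6\rho+50$ is at most $50$ times the weight of $\chi$.

Property (A) at the root proves the proposition.

By (C), we have $\rho\le\beta<B$. As $v$ and $v'$ share their first and last $2B$ letters, (B) and (C) imply:

* **(D)** The values of $\chi$ in the two words agree just after the left zone and just before the right zone.

For a leaf, take $\beta=\rho=0$. For a connector, index the data of its children by $1$ and $2$, and put
$$\beta^*=\max(\beta_1,\beta_2),\qquad\rho^*=\max(\rho_1,\rho_2),\qquad\rho_*=\min(\rho_1,\rho_2).$$
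Since $\beta_i\ge\rho_i\ge\rho_*$, we have
$$\Phi_1+\Phi_2\ge\beta^*+6\rho^*+7\rho_*+100,\qquad\min(\Phi_1,\Phi_2)\ge7\rho_*+50. \tag{2}$$
To prove (C), it suffices to show $\Phi\le\Phi_1+\Phi_2+5\min(\Phi_1,\Phi_2)$.

**Boolean connectors.** Negation keeps the data of its argument. For a binary connector, take $(\beta,\rho)=(\beta^*,\rho^*)$. All three properties are immediate.

**Next.** Take $(\beta,\rho)=(\beta_1+1,\rho_1+1)$. Then (B) holds and $\Phi=\Phi_1+7$. Property (A) follows from (A) and (D) for the argument.

**Until.** Let $\chi=\chi_1\mathsf U\chi_2$. The children agree on the right zones, so $\chi$ does too.

Call a position a *stop* if $\chi_1$ is false there (first kind) or $\chi_2$ is true there (second kind). A stop may be of both kinds. The value of $\chi$ at $i$ is the value of $\chi_2$ at the first stop at or after $i$, and is false if there is no such stop. Call a position *interior* if its depth is at least $\beta^*$.

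Suppose that one of the two words has an interior stop of kind $j$. We claim that, in both words, any $6\rho_j+40$ consecutive interior positions contain a stop of kind $j$. Their $\rho_j$-windows cover a word of $\mathcal L$ of length
$$8\rho_j+40=4(2\rho_j+1)+36.$$
This word contains the $\rho_j$-window of the given stop. By (B) for $\chi_j$, the centre of that occurrence is a stop of kind $j$, as claimed.

We distinguish three cases, according to the kinds of interior stops that occur in the two words taken together.

*Both kinds occur.* Put $L=6\rho_*+40$. Any $L$ consecutive interior positions contain a stop. Take $(\beta,\rho)=(\beta^*+L,\rho^*+L)$. If $i$ has depth at least $\beta$, then $i,\dots,i+L-1$ are interior. The $\rho$-window of $i$ determines the values of both children at these positions, and hence the value of $\chi$ at $i$. This proves (B). By (2),
$$\Phi=\beta^*+6\rho^*+42\rho_*+330\le\Phi_1+\Phi_2+5\min(\Phi_1,\Phi_2).$$

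*Exactly one kind occurs.* Take $(\beta,\rho)=(\beta^*+6\rho^*+40,\,0)$. From any position of depth at least $\beta$, the first stop is interior. So $\chi$ is false at all these positions if only the first kind occurs, and true at all of them otherwise. This proves (B), and $\Phi\le\Phi_1+\Phi_2$ by (2).

*Neither kind occurs.* Take $(\beta,\rho)=(\beta^*,0)$. Throughout the interior, $\chi$ has its value at the first position after the interior, or is false if the word ends there. These positions correspond to each other in the right zones, so the value is the same in both words. This proves (B), and again $\Phi\le\Phi_1+\Phi_2$.

In all three cases (B) and (C) hold for $\chi$, and therefore so does (D). Agreement on the left zones now follows from right to left, using $\chi\equiv\chi_2\vee(\chi_1\wedge\bigcirc\chi)$.

**Other modalities.** Write $\lozenge\chi_1=\top\,\mathsf U\,\chi_1$ and $\square\chi_1=\neg\lozenge\neg\chi_1$. Negation leaves the potential unchanged, and the dummy leaf accounts for $\top$. The past modalities, including since, are handled by the mirror images of these arguments. ∎

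## 5 Reduction to the quantifier-free case

A variable that ranges over kit objects can point at any round, which breaks recurrence. We handle this by an Ehrenfeucht–Fraïssé argument of the usual kind for linear orders [8], playing one quantifier block at a time. Selecting positions in a word leaves *gaps*: the possibly empty factors before, between and after the selected positions.

**Proposition 6.** *Let $R\ge1$, and let $v\approx_{6(q+1)R}v'$ be Fibonacci factors. For every selection of at most $q$ positions in $v$, there is a selection in $v'$ with the same sequence of letters, such that corresponding gaps are related by $\approx_R$.*

*Proof.* Assume $v\ne v'$. Call a gap of $v$ *long* if it has at least $2R$ letters. There is a long gap, since $|v|\ge12(q+1)R$.

Cut out the possibly empty middle of each long gap, keeping its first $R$ and last $R$ letters. This leaves segments $v_0,\dots,v_p$ with $p\ge1$. Their total length is at most
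$$q+2R(q+1)\le3(q+1)R.$$
Hence $v_0$ is also a prefix of $v'$, and $v_p$ is also a suffix of $v'$.

Since $|v'|\ge12(q+1)R$, there is room between this prefix and this suffix for consecutive disjoint stretches of lengths $4|v_1|,\dots,4|v_{p-1}|$. By (R), the $i$-th stretch contains $v_i$. Copy the selected positions into these occurrences of $v_0,\dots,v_p$. Short gaps are reproduced exactly. Long gaps keep their first and last $R$ letters and remain long. ∎

**Proposition 7.** *If a classifier has a chain of weight $W$ and quantifier blocks of sizes $q_1,\dots,q_b$, then*
$$n<80\,W\prod_{j=1}^b6(q_j+1).$$

*Proof.* Let $e^+$ and $e^-$ be partial environments on the same variables, for $T(w^+)$ and $T(w^-)$. Call them *$R$-similar* if there are factorizations
$$w^\pm=v_0^\pm\,c_1\,v_1^\pm\cdots c_p\,v_p^\pm$$
with single letters $c_i$ and with $v_i^+\approx_Rv_i^-$, such that each variable satisfies one of two conditions:

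* both environments send it to the same fixed object;
* for some $i$, each environment sends it to the object of the variable's type in the kit of the displayed round $c_i$.

Put $R_b=20W$ and $R_{j-1}=6(q_j+1)R_j$. We show, by downward induction on $j$, that $R_j$-similar environments for the first $j$ blocks give the rest of the sentence the same value.

**All variables assigned.** Replace each state by the set of atoms of the chain that it satisfies under $e^\pm$. By (L), the traces become
$$\iota\;\theta_0(v_0^\pm)\;u_1\;\theta_1(v_1^\pm)\cdots u_p\;\theta_p(v_p^\pm).$$
Here $\iota$ is one letter, each $u_i$ has five letters, and each morphism $\theta_i$ maps $0$ and $1$ to five-letter words. These data are the same for both signs.

Let $\mathcal L_i$ be the set of factors of $\theta_i$-images of Fibonacci factors. A word of $\mathcal L_i$ of length $m$ lies in the image of a Fibonacci factor of some length $\ell\le(m+8)/5$. A word of $\mathcal L_i$ of length $4m+36$ contains the image of a Fibonacci factor of length $\lfloor(4m+32)/5\rfloor\ge4\ell$. By (R), the set $\mathcal L_i$ is recurrent.

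Moreover, $\theta_i(v_i^+)\approx_{100W}\theta_i(v_i^-)$. Proposition 5 lets us replace these factors one at a time, without changing the value of the chain.

**One quantifier block.** Let $e^+$ and $e^-$ be $R_{j-1}$-similar, and extend $e^+$ to block $j$. Variables sent to fixed objects or to displayed rounds are copied directly to $e^-$. The others select at most $q_j$ positions in each $v_i^+$. Applying Proposition 6 to every pair $v_i^+,v_i^-$ gives an $R_j$-similar extension of $e^-$.

The same holds with the signs exchanged. The induction step follows, whichever kind of quantifier the block has.

**Conclusion.** If $R_0\le F_h$, then $w^+\approx_{R_0}w^-$. The empty environments are then $R_0$-similar, and the sentence is not a classifier. Hence $n\le4F_h<4R_0$. ∎

*Proof of Theorem 1, parts 1 and 2.* The two traces solve the same instance and have the same initial state, so a classifier has $r\ge1$. It cannot quantify over an empty type, since its value would then be independent of the trace. We may therefore delete the quantifiers of unused variables. The chain has at most $r+1$ atoms, so at most $2(r+1)\le4r$ quantifiers remain.

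Let the blocks have sizes $q_j\ge1$ and the pieces have sizes $r_i\ge1$. Propositions 4 and 7 give
$$n<80\,(2r)^{3(k+1)}(48r)^a\le(48r)^{a+3k+3},$$
which is part 1.

For part 2, note that $\kappa\ge1$. Let $d'\le d$ be the total number of pieces and blocks. Their sizes sum to at most $5r$. The same propositions and the inequality of arithmetic and geometric means give
$$n<80\prod_i(2\cdot6^\kappa r_i)\prod_j(12q_j)\le(160\cdot6^\kappa)^{d'}\left(\frac{5r}{d'}\right)^{d'}.$$
Thus $r>d'n^{1/d'}/(800\cdot6^\kappa)$. The function $x\mapsto x\,n^{1/x}$ decreases on $(0,\ln n]$, so we may replace $d'$ by $d$. ∎

## 6 Matching classifiers

Our classifiers use shared connectors to mark a sparse set of rounds, and quantifier alternation to count the marked rounds.

They begin with $\exists x_T\in\mathrm{Tray}\;\exists x_P\in\mathrm{Place}$ and contain the conjunct $\bigcirc^3\mathrm{at}(x_T,x_P)$. Both words start with $0$, so this conjunct forces $x_P$ to be table $0$. We assume this assignment from now on. At an arrival state, the formulas
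$$\mathrm{tab}_0=\mathrm{at}(x_T,x_P),\qquad\mathrm{tab}_1=\neg\,\mathrm{at}(x_T,x_P)$$
test the letter of the current round.

### 6.1 Marking rounds

For $\ell\le h$, write $w^\pm=\mu^\ell(v^\pm)$, where $v^+=\mu^{h-\ell}(0010)$ and $v^-=\mu^{h-\ell}(0100)$. The images of the letters of $v^\pm$ are the *$\ell$-segments* of $w^\pm$.

**Definition 6 (Marker).** An *$\ell$-marker* is a formula that holds, in each trace, exactly at the arrival states of the rounds that end an $\ell$-segment other than the last two.

The formula $A=\mathrm{tab}_0\wedge\bigcirc\mathrm{tab}_0$ holds exactly at the arrivals at table $0$. Since $11$ never occurs, the following is a $0$-marker:
$$M_0=(A\vee\bigcirc^5A)\wedge\bigcirc^{10}\top.$$

To go further, we use a finite version of the standard desubstitution of the Fibonacci word. Let $v^\circ$ denote $v$ without its last two letters. An occurrence has *offset* $i$ if $i$ letters precede it.

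**Proposition 8.** *Let $v$ be a binary word of length at least two with no factor $11$. The offsets of $P_\delta$ in $\mu^\delta(v)^\circ$ are exactly the numbers $|\mu^\delta(v_1\cdots v_j)|$ with $0\le j\le|v|-2$.*

*Proof.* The case $\delta=0$ is clear. For the induction step, put $u=\mu^\delta(v)$, which has no factor $11$, and $P=P_\delta$.

In $\mu(u)$, the zeros are exactly the first letters of the images $\mu(u_i)$. So the occurrences of $\mu(P)0$ have the offsets $|\mu(u_1\cdots u_i)|$ for which $P$ occurs in $u$ at offset $i$ and is followed by a letter $u_p$, where $p=i+|P|+1$.

The final zero of such an occurrence is the first letter of $\mu(u_p)$. If $p=|u|$, at most one letter follows it. If $p<|u|$, at least two letters follow it, since $u_pu_{p+1}\ne11$. Thus the occurrence lies in $\mu(u)^\circ$ exactly when the occurrence of $P$ lies in $u^\circ$. The induction hypothesis concludes the proof. ∎

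Let $M$ be an $\ell$-marker, and define
$$\mathrm N_M(\chi)=\bigcirc\bigl(\neg M\;\mathsf U\;(M\wedge\chi)\bigr).$$
This says that there is a later marked state, and that $\chi$ holds at the first one.

Let $1\le\delta\le h-\ell$. Write $P_\delta=c_1\cdots c_p$ and $\lambda_i=\mathrm{tab}_{(c_i+\ell)\bmod2}$, and put
$$M'=M\wedge\mathrm N_M\bigl(\lambda_1\wedge\mathrm N_M(\lambda_2\wedge\cdots\wedge\mathrm N_M(\lambda_p)\cdots)\bigr). \tag{3}$$
The letters of the rounds marked by $M$ spell $(v^\pm)^\circ$, complemented when $\ell$ is odd. So $M'$ holds at the $j$-th marked round exactly when $P_\delta$ has offset $j$ in $(v^\pm)^\circ$. By Proposition 8, $M'$ is an $(\ell+\delta)$-marker.

We call (3) a *step of height $\delta$*. If $M$ is shared, or is $M_0$ and is copied at each use, the step creates one piece of size $O(\gamma^\delta)$. This piece is a path with bounded trees attached, so its Strahler number is $O(1)$.

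### 6.2 Counting marked rounds

Fix a marker $M$ and an integer $m\ge2$. All variables in this subsection range over children, which we identify with their rounds. Define
$$\begin{aligned}
\mathrm{now}(x)&=\neg\mathrm{served}(x)\wedge\bigcirc\mathrm{served}(x),\\
(x\le y)&=\square(\mathrm{served}(y)\Rightarrow\mathrm{served}(x)),\\
I(x,y)&=M\wedge\mathrm{served}(x)\wedge\neg\mathrm{served}(y).
\end{aligned}$$
The first formula holds exactly at the arrival state of $x$. The second, evaluated at $s_0$, compares rounds, and also yields formulas for $<$ and $=$. The third holds exactly at the marked arrival states of the rounds in $(x,y]$. Let $\#(x,y)$ be the number of these rounds.

The next construction uses universal variables to merge several recursive calls into one, as in Stockmeyer and Meyer [16].

**Proposition 9.** *Let $j\ge1$, $0\le N\le m^j$ and $\bowtie\;\in\{\le,\ge\}$. There is a prenex formula $C^{\bowtie}_{j,N}(x,y)$ that expresses $\#(x,y)\bowtie N$ whenever $x\le y$. Its prefix has the form $\exists^*\forall^*\cdots$ with $j$ possibly empty blocks. With $M$ regarded as a leaf, its chain is a tree of size $O(jm)$ and Strahler number $O(1)$, in which $M$ occurs at most $j$ times.*

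*Proof.* For $j=1$, take
$$\begin{aligned}
C^{\le}_{1,N}&=\exists z_1\cdots\exists z_N.\ \square\Bigl(I(x,y)\Rightarrow\bigvee_i\mathrm{now}(z_i)\Bigr),\\
C^{\ge}_{1,N}&=\exists z_1\cdots\exists z_N.\ \bigwedge_{i<N}(z_i<z_{i+1})\wedge\square\Bigl(\bigvee_i\mathrm{now}(z_i)\Rightarrow I(x,y)\Bigr).
\end{aligned}$$

For $N\le m^{j+1}$, write $N=mN'+N''$ with $0\le N'<m^j$ and $0\le N''\le m$. Put
$$D^{\le}=\neg C^{\ge}_{j,N'+1},\qquad D^{\ge}=\neg C^{\le}_{j,N'-1},$$
with $D^\ge=\top$ when $N'=0$. Then $D^{\bowtie}$ expresses $\#\bowtie N'$, and its prefix has the form $\forall^*\exists^*\cdots$ with $j$ blocks. Writing $z_m$ for $y$, define $C^{\bowtie}_{j+1,N}(x,y)$ as
$$\begin{aligned}
\exists z_0\cdots\exists z_{m-1}.\ &(x\le z_0\le\cdots\le z_m)\wedge C^{\bowtie}_{1,N''}(x,z_0)\\
&\wedge\forall x'\forall y'.\Bigl(\bigvee_{i=1}^m(x'=z_{i-1}\wedge y'=z_i)\Rightarrow D^{\bowtie}(x',y')\Bigr).
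\end{aligned}$$

Counts over consecutive intervals add up, so this formula implies $\#(x,y)\bowtie N$. Conversely, $\#(x,z)$ grows by at most one when $z$ advances by one round. Every way of writing $\#(x,y)$ as a sum of $m+1$ non-negative integers is therefore realized by some $z_0,\dots,z_{m-1}$. If $\#(x,y)\bowtie N$, we choose a first summand $\bowtie N''$ and $m$ further summands $\bowtie N'$.

No quantifier lies under a modality, so the usual prenexing rules apply. The variables of $C^{\bowtie}_{1,N''}$ join the first block, and $x',y'$ join the first block of $D^{\bowtie}$. This gives $j+1$ blocks.

Each level adds $O(m)$ connectors and one occurrence of $M$. The recursive calls lie along a single path. The trees attached to this path have Strahler number bounded independently of $j$ and $m$, so the same holds for the whole tree. ∎

### 6.3 Assembling the classifiers

*Proof of Theorem 1, part 3.* Put
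$$\delta=\lceil h/d\rceil,\qquad\ell=\min(h,(k+1)\delta),\qquad m=\lceil\gamma^{\delta+3}\rceil.$$
Since $n\ge\gamma^h$, we have $m=O(n^{1/d})$.

Build an $\ell$-marker $M$ in at most $k+1$ steps of height at most $\delta$. Copy $M_0$ at each use, and share the intermediate markers, of which there are at most $k$. At each use of $M$, copy its top piece, which has size $O(m)$.

By (1), the words $v^+$ and $v^-$ first differ at position $J=F_{h-\ell+2}-1$, and at least two letters follow this position. As $h-\ell\le a\delta$, we have $J\le\gamma^{a\delta+3}\le m^a$. So the $J$-th marked round exists in both traces. It has some letter $c$ in $w^+$ and the other letter in $w^-$. Round $1$ is not marked, because $\ell\ge1$.

Consider the sentence
$$\begin{aligned}
\exists x_T\exists x_P\exists x\exists y.\ &\bigcirc^3\mathrm{at}(x_T,x_P)\wedge\bigcirc^4\mathrm{served}(x)\wedge\lozenge(\mathrm{now}(y)\wedge M\wedge\mathrm{tab}_c)\\
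&\wedge C^{\le}_{a,J}(x,y)\wedge C^{\ge}_{a,J}(x,y).
\end{aligned}$$
It says that $x$ is the first round, that $y$ is the $J$-th marked round, and that $y$ has letter $c$. It is therefore a classifier.

Merging the prefixes of the two counting formulas block by block gives at most $a$ blocks. The markers contribute $O((k+1)m)$ connectors. The counting formulas, with their copies of the top piece of $M$, contribute $O(am)$. Substituting trees of bounded Strahler number into a tree of bounded Strahler number keeps that number bounded.

To obtain a classifier whose first quantifier is universal, replace $c$ by $1-c$ and negate the sentence. ∎

*Proof of Corollary 2.* The lower bound is Theorem 1(1) with $a=2$ and $k=0$. The tree-shaped classifier is given by Theorem 1(3) with $a=\lceil\ln n\rceil$ and $k=0$.

For the last claim, build an $h$-marker $M$ in $h$ steps of height one, sharing all markers. The second $h$-segment is $\mu^h(0)$ in $w^+$ and $\mu^h(1)$ in $w^-$. As there is only one tray,
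$$\forall x_T\in\mathrm{Tray}\;\exists x_P\in\mathrm{Place}.\ \bigcirc^3\mathrm{at}(x_T,x_P)\wedge\mathrm N_M(\mathrm N_M(\mathrm{tab}_{h\bmod2}))$$
is a classifier. Its size is $O(h)=O(\log n)$. ∎

*Proof of Corollary 3.* Treat each position as a round, let $\mathrm{tab}_c$ test its letter, and take $M_0=\bigcirc\bigcirc\top$. The formula $\mathrm N_M(\mathrm N_M(\mathrm{tab}_{h\bmod2}))$ of the previous proof separates the words and has size $O(\log n)$.

For the lower bound, the Fibonacci factors form a recurrent set by (R). Apply Proposition 5 with $u$ and $u'$ empty. A separating tree of size $r$ and weight $W$ must satisfy $n/4\le F_h<100W\le100(r+1)^3$. ∎

## 7 Conclusion

We have shown that tree-shaped $\forall^*\exists^*$ classifiers can be exponentially larger than necessary, already for two greedy Childsnack plans. The loss comes from the class of formulas, so no improvement of the encoding or of the solver removes it. On this sample, allowing shared connectors removes it with only two quantifiers. This favours DAG topologies over longer prefixes, because the MaxSAT encoding of [7] grows exponentially with the number of quantifiers. Our bounds are asymptotic and worst-case, and do not conflict with the small formulas found experimentally in [7].

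The trade-off is tight for bounded Strahler number. Without that bound, we determine the exponent only up to a constant factor. In particular, the smallest tree-shaped $\forall^*\exists^*$ classifier of our sample has size between $\Omega(n^{1/5})$ and $O(n^{1/3})$, and we leave its exact order open.

## References

[1] C. Berkholz, D. Kuske and C. Schwarz. Boolean basis, formula size, and number of modal operators. arXiv:2408.11651.

[2] B. Bordais and D. Neider. A framework for computing upper bounds in passive learning settings. arXiv:2504.03517.

[3] M. Carmosino, R. Fagin, N. Immerman, P. Kolaitis, J. Lenchner, R. Sengupta and R. Williams. Parallel play saves quantifiers. arXiv:2402.10293.

[4] J. Esparza, M. Luttenberger and M. Schlund. A brief history of Strahler numbers. In *LATA*, 2014.

[5] M. Grohe and N. Schweikardt. The succinctness of first-order logic on linear orders. *Logical Methods in Computer Science*, 1(1), 2005.

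[6] M. Vallati, L. Chrpa, M. Grześ, T. L. McCluskey, M. Roberts and S. Sanner. The 2014 International Planning Competition: progress and trends. *AI Magazine*, 36(3), 2015. (The competition that introduced Childsnack.)

[7] A. Lequen. Learning interpretable classifiers for PDDL planning. In *ECAI*, 2024.

[8] L. Libkin. *Elements of Finite Model Theory*, Chapter 3. Springer, 2004.

[9] M. Lothaire. *Algebraic Combinatorics on Words*, Chapter 2. Cambridge University Press, 2002.

[10] N. Markey. Temporal logic with past is exponentially more succinct. *Bulletin of the EATCS*, 79, 2003.

[11] C. Mascle, N. Fijalkow and G. Lagarde. Learning temporal formulas from examples is hard. arXiv:2312.16336.

[12] M. Morse and G. A. Hedlund. Symbolic dynamics II. Sturmian trajectories. *American Journal of Mathematics*, 62:1–42, 1940.

[13] D. Neider and I. Gavran. Learning linear temporal properties. In *FMCAD*, 2018.

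[14] S. Pfau. Boolean basis and succinctness of modal logic and computation tree logic via Hella–Vilander games. arXiv:2611.41525.

[15] H. Riener. Exact synthesis of LTL properties from traces. In *FDL*, 2019.

[16] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.
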